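# Learning Fair Demand Models from Unfair Prices

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller can reduce price disparities by constraining its demand model or by constraining its prices. Earlier work found that constraining the model can favor consumers. We show that it can instead close the market when the model is trained on the seller's own profit-maximizing prices. We study single-index demand with customer features and one price coefficient shared by all customers.

For linear demand, we determine for every data set and fairness level whether the fair model *collapses*, meaning that its price coefficient is zero and its recommended prices are unbounded. Suppose the mean price gap between two groups must shrink by a fraction $\alpha>1/2$. Then collapse occurs whenever past prices earned at least the estimated profit of the best policy that shrinks the gap by $2\alpha-1$. For log-concave demand whose pass-through is nondecreasing in cost, we reduce fair estimation to a scalar problem in the limit of small disparities. In that limit, with nearly optimal past prices, prices diverge once the required reduction in the mean gap exceeds a cost pass-through rate. With logistic demand, every price also rises at all lower fairness levels.

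## 1. Introduction

Personalized prices are computed from demand models, and these models are trained on sales made at earlier personalized prices. A seller who is asked to narrow a price gap between two groups therefore usually holds data that already contain the gap. Randomized price variation in such data is often small, because experiments cost profit.

Elmachtoub, Kim, and Tan (2026) distinguish two ways to narrow the gap. *Fair-Estimate-then-Optimize* (FEO) fits the most accurate demand model whose profit-maximizing prices are fair. *Estimate-then-Fair-Optimize* (EFO) fits the model freely and constrains the prices. They compare the two for two groups with separate linear demand curves and a small fairness level. When the groups have the same market size and the same mean squared historical price, FEO gives consumers more surplus under price parity. They observe the same ranking in a logistic case study with randomly assigned prices. They leave open the theory for richer demand and more groups, and they call for further study of the role of the data.

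We ask: *What does FEO do when it is trained on the prices it is meant to correct? How large a gap can it remove safely?*

A small example shows the difficulty. Two groups have demands $2-p$ and $4-p$, and cost is zero. The seller has charged almost exactly the optimal prices $(1,2)$ and sold $(1,2)$. A model $a_x-\beta p$ recommends prices $a_x/(2\beta)$. Cutting the gap to $0.4$ requires $a_1-a_0\le0.8\beta$. At the historical prices, such a model predicts that the second group buys at least $0.2\beta$ *less* than the first. The data show that it buys more, so the best fair fit has $\beta=0$. The optimizer concludes that customers ignore price.

We identify when this happens and what happens otherwise. Our contributions are the following.

1. For linear demand, we give a necessary and sufficient condition for collapse. It covers every data set, feature set and fairness level, and any seminorm measure of disparity (Proposition 1). For the mean gap between two groups, we solve FEO in closed form and compare it with EFO customer by customer (Proposition 2).
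2. For linear demand, a sufficiently profitable history forces collapse (Corollary 1). As the history approaches optimal pricing, reducing the mean gap by $\alpha<1/2$ cuts every markup by the fraction $\alpha$, while any $\alpha>1/2$ causes collapse (Corollary 2).
3. For log-concave demand with nondecreasing pass-through, FEO is generally nonconvex. We characterize its global solutions in the limit of small disparities (Theorem 1). For nearly optimal histories and the mean gap, the critical fairness level is a pass-through rate (Theorem 2). We also give a sufficient condition for collapse at disparities of any size when each group has its own intercept (Proposition 4).
4. For logistic demand and a small mean gap, the history decides the direction of the effect. FEO lowers every price when both groups were charged the same, optimal, price level. It raises every price when the seller had been pricing each customer optimally (Proposition 3).

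All results assume one price coefficient shared by all customers, as in the logistic model and case study of Elmachtoub et al. (2026). Their two-group propositions allow separate coefficients, and we do not contradict them.

### 1.1. Related Literature

**Fairness in pricing.** Cohen et al. (2022) define price and demand fairness for known demand. Kallus and Zhou (2021) derive optimal personalized prices under mean price parity, and our formula for EFO is of their type. Strack and Yang (2025) treat equality of price distributions. These papers constrain prices. The FEO framework is due to Elmachtoub et al. (2026), the work closest to ours.

**Fairness in prediction and decision-making.** Liu et al. (2018) show that fairness constraints can harm the groups they protect. Wang and Chen (2026) combine prediction and decision fairness in resource allocation. Pope and Sydnor (2011) observe that dropping a protected attribute biases the remaining coefficients, and they propose estimating the full model first. The remedy in Section 4.4 is their idea applied to the price coefficient.

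**Learning from one's own prices.** Low-regret pricing policies let experimentation vanish (den Boer and Zwart 2014, Keskin and Zeevi 2014). A misspecified model trained on such data can have a biased slope (Nambiar et al. 2019, Baek et al. 2026). Gupta and Kamble (2026) give an example in which near-optimal pricing reverses the sign of a pooled slope. That is essentially the mechanism behind our results in the case of two groups and perfect parity. In our setting the model may be correctly specified, the bias is created by a partial fairness constraint, and we locate the level at which it closes the market. The threshold involves pass-through, a quantity studied by Bulow and Pfleiderer (1983) and Weyl and Fabinger (2013).

## 2. Modeling Framework

We introduce the demand models in Section 2.1, the pipeline in Section 2.2, the fairness criteria in Section 2.3, and the two frameworks in Section 2.4.

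### 2.1. Demand Model

Customers have types in a finite set $\mathcal X$, with weights $w_x>0$ that sum to one. The features span a linear space $\mathcal L\subseteq\mathbb R^{\mathcal X}$ containing the constants. All prices are measured net of the unit cost, so a price is a markup. A model $(a,\beta)$, with $a\in\mathcal L$ and $\beta\ge0$, predicts demand
$$F\big(a(x)-\beta p\big).$$

**Assumption 1.** *The link $F:\mathbb R\to\mathbb R$ is continuous and nondecreasing. On the nonempty set $\{F>0\}$ it is twice continuously differentiable with $F'>0$, and $M:=F/F'$ has a positive, nondecreasing derivative.*

When $F(a)>0$, the function $t\mapsto tF(a-t)$ has a unique maximizer $\Psi(a)>0$. The model therefore recommends the prices $\Psi(a(x))/\beta$. A unit increase in cost raises the recommended gross price at the *pass-through rate*
$$\rho(a):=1-\Psi'(a).$$
Assumption 1 implies that $\rho$ lies in $(0,1)$ and is nonincreasing in $a$, that is, nondecreasing in cost (see Appendix A). Three examples are:

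- Linear demand: $F(z)=z$, with $\Psi(a)=a/2$ and $\rho=1/2$.
- Power demand: $F(z)=z_+^\theta$, with $\rho=\theta/(1+\theta)$.
- Logistic demand: $F(z)=1/(1+e^{-z})$, with $\Psi(a)=1+\mathbf W_0(e^{a-1})$ and $\rho=1/\Psi$. Here $\mathbf W_0$ is the Lambert function.

We extend $\Psi$ to a continuous nondecreasing function on $\mathbb R$. For linear demand we use $\Psi(a)=a/2$ everywhere and do not truncate predictions at zero.

### 2.2. Pricing Pipeline

The data are records $(x_i,p_i,d_i)$ of type, price $p_i\ge0$ and sales. Type $x$ appears $n_x\ge1$ times. Write
$$\langle f,g\rangle:=\sum_i \frac{w_{x_i}}{n_{x_i}}f_ig_i,$$
and let $\|\cdot\|$ be the associated norm. Functions of the type are regarded as functions of the record.

**Estimation stage.** With $B'=F$, the loss is
$$\ell(a,\beta):=\langle B(a-\beta p),1\rangle-\langle d,a-\beta p\rangle .$$
This is squared error for linear demand and cross-entropy for logistic demand.

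**Assumption 2.** *The loss has a unique minimizer $(\hat a,\hat\beta)$ over $\mathcal L\times\mathbb R$, and it satisfies $\hat\beta>0$ and $F(\hat a)>0$.*

**Optimization stage.** The estimated profit of a price vector $\pi$ is $\hat{\mathcal R}(\pi):=\langle\pi,F(\hat a-\hat\beta\pi)\rangle$. It is maximized by the *status quo* prices $\hat\pi:=\Psi(\hat a)/\hat\beta$.

We make no assumption on how sales are generated. Three summaries of the data appear throughout:
$$m:=\text{projection of }p\text{ onto }\mathcal L,\qquad s:=\|p-m\|,\qquad u:=\hat a-\hat\beta m .$$
Thus $m$ is the historical pricing policy, $s$ is the size of the price experiments, and $F(u)$ is the fitted demand under $m$. Assumption 2 implies $s>0$.

### 2.3. Fairness Criteria

Disparity is measured by a seminorm $h$ on $\mathbb R^{\mathcal X}$ that vanishes on constants. The leading case is the *mean gap* $h(\pi)=|\gamma(\pi)|$, where $\gamma(\pi)$ is the mean price of group 1 minus that of group 0. Other cases include the largest gap among several group means, the range of prices, and their standard deviation.

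We assume $G:=h(\hat\pi)>0$. Fairness at level $\alpha\in(0,1]$ requires
$$h(\pi)\le\Delta:=(1-\alpha)G.$$

Let $\mathcal N:=\{v\in\mathcal L:h(v)=0\}$. We split each $v\in\mathcal L$ orthogonally as $v=v^{\mathcal N}+v^\perp$, with $v^{\mathcal N}\in\mathcal N$. Define
$$h^*(v^\perp):=\max\{\langle v^\perp,y\rangle:y\in\mathcal L,\ h(y)\le1\},\qquad \chi(v):=\frac{\|v^\perp\|^2}{h(v)\,h^*(v^\perp)},$$
where $\chi$ requires $h(v)>0$. Since $\|v^\perp\|^2=\langle v^\perp,v\rangle$, we have $0<\chi\le1$.

For the mean gap, let $\sigma\in\mathcal L$ satisfy $\gamma(v)=\langle\sigma,v\rangle$ on $\mathcal L$. Then $v^\perp=\gamma(v)\sigma/\|\sigma\|^2$ and $\chi=1$.

### 2.4. FEO and EFO

EFO maximizes $\hat{\mathcal R}(\pi)$ subject to $h(\pi)\le\Delta$. We denote its value by $\hat{\mathcal R}^{\rm EFO}(\alpha)$. FEO solves
$$\min_{a\in\mathcal L,\ \beta\ge0}\ \ell(a,\beta)\quad\text{s.t.}\quad h(\Psi(a))\le\beta\Delta \tag{1}$$
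and posts $\pi^{\rm FEO}=\Psi(a)/\beta$. For $\beta>0$, the constraint says exactly that these prices are fair. A solution exists, because the feasible set is closed and a convex function with a unique minimizer has compact sublevel sets.

We say that FEO **collapses** if every solution of (1) has $\beta=0$.

Requiring $\beta>0$ does not avoid collapse. If $(a,0)$ is feasible, so is $(a,\beta)$ for every $\beta>0$, so the infimum is unchanged and every minimizing sequence has $\beta\to0$. Prices then diverge for every type to which the limiting model assigns positive demand. If a price cap is added, the solutions form such a sequence as the cap grows.

## 3. Theoretical Analysis

We first treat linear demand, where all results are exact, and then general links. Proofs are in Appendix A.

### 3.1. Linear Demand

For linear demand we let EFO choose $\pi\in\mathcal L$, so that both frameworks use the same features. For the mean gap, this is no restriction when the group label is a feature.

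**Proposition 1.** *Suppose demand is linear and Assumption 2 holds. For every $h$ and $\alpha\in(0,1]$, FEO has a unique solution. It collapses if and only if*
$$\langle u^\perp,m\rangle\ \ge\ 2\Delta\,h^*(u^\perp)+\hat\beta s^2. \tag{2}$$

The left side measures how strongly historical prices and sales move together along the directions that the fairness criterion restricts. The first term on the right is the part of this co-movement that the permitted disparity can absorb. The second is the evidence of price sensitivity supplied by experiments.

For the mean gap we can solve the problem completely. Label the groups so that $\gamma(\hat\pi)=G$, and let $H:=\gamma(m)$ be the historical gap.

**Proposition 2.** *Suppose demand is linear, Assumption 2 holds, and $h$ is the mean gap. Then*
$$\beta^{\rm FEO}=\hat\beta\,\frac{\big[\|\sigma\|^2s^2+(2\Delta-H)(2G-H)\big]_+}{\|\sigma\|^2s^2+(2\Delta-H)^2}, \tag{3}$$
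*and $\beta^{\rm FEO}-\hat\beta$ has the sign of $2\Delta-H$. If $\beta^{\rm FEO}>0$, then*
$$\pi^{\rm FEO}-\pi^{\rm EFO}=\frac12\Big(\frac1{\beta^{\rm FEO}}-\frac1{\hat\beta}\Big)u^{\mathcal N}. \tag{4}$$

The vector $u^{\mathcal N}$ is fitted historical demand with the group gap removed. Suppose it is positive. Then *every* customer pays less under FEO than under EFO if the historical gap is below twice the permitted gap, and more if it is above. This ranks consumer surplus whatever the true demand is.

Group-neutral histories have $H=0$ and favor FEO for all $\alpha<1$, in line with Elmachtoub et al. (2026). Profitable histories do the opposite at high fairness levels.

**Corollary 1.** *Suppose demand is linear and Assumption 2 holds. Let $P:=\langle p,d\rangle$ be the average profit recorded in the data.*

1. *For every $h$, FEO collapses at $\alpha=1$ if $P\ge\hat{\mathcal R}^{\rm EFO}(1)$.*
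2. *For the mean gap and $\alpha>1/2$, FEO collapses if $P\ge\hat{\mathcal R}^{\rm EFO}(2\alpha-1)$.*

So perfect parity causes collapse for any seller whose past prices earned more than its model attributes to the best fair policy. For $\alpha<1$, the level $2\alpha-1$ cannot be raised. A history close to EFO at any higher level has $H<2\Delta$, and then $\beta^{\rm FEO}>\hat\beta$.

**Corollary 2.** *Suppose demand is linear. Consider data sets satisfying Assumption 2 with $\|p-\hat\pi\|\to0$, whose fits converge to a limit with $\hat\beta>0$ and $G>0$. Let $\pi^\circ:=\lim\hat\pi$.*

1. *FEO eventually collapses if $\alpha>1-\chi(\pi^\circ)/2$, and eventually does not if $\alpha<1-\chi(\pi^\circ)/2$.*
2. *For the mean gap the threshold is $1/2$, and $\pi^{\rm FEO}\to(1-\alpha)\pi^\circ$ for $\alpha<1/2$.*

When the linear model is correct, $\|p-\hat\pi\|\to0$ holds for any pricing algorithm with consistent estimates and vanishing weighted average regret. Under the mean gap and below the threshold, profit and consumer surplus then tend to $1-\alpha^2$ and $(1+\alpha)^2$ times their status quo values. Social welfare climbs to $5/4$ of its status quo value just before the collapse. Good results at moderate fairness levels therefore give no warning.

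### 3.2. General Demand

For nonlinear $\Psi$, problem (1) is generally nonconvex. We analyze it when differences among customers, and price experiments, are of a small order $\varepsilon$. We keep $\mathcal X,w,\mathcal L,h,F$ and $\alpha$ fixed.

**Assumption 3.** *Data sets indexed by $\varepsilon\to0$ satisfy Assumption 2 and have uniformly bounded prices. There are scalars $z_\varepsilon\to z$ and $\bar p_\varepsilon\to\bar p$, and vectors $u_1,m_1\in\mathcal L$, such that*
$$u=z_\varepsilon+\varepsilon u_1+o(\varepsilon),\quad m=\bar p_\varepsilon+\varepsilon m_1+o(\varepsilon),\quad s=\varepsilon s_1+o(\varepsilon),\quad \hat\beta\to b .$$
*Here $F(z)$, $\bar p$, $b$ and $h(u_1+bm_1)$ are positive. For every $\tau>0$, the records with $|p_i-m(x_i)|>\tau$ have total weight $o(\varepsilon^2)$.*

The last condition holds if all experiments are small. By Chebyshev's inequality it also holds if $s_1=0$.

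Under Assumption 3,
$$G/\varepsilon\to G_1:=\Psi'(z+b\bar p)\,h(u_1+bm_1)/b.$$
Put $\Delta_1:=(1-\alpha)G_1$ and define, for $\beta\ge0$,
$$Q(\beta):=\min\Big\{\|u_1+\beta m_1-y\|^2:\ y\in\mathcal L,\ h(y)\le\frac{\beta\Delta_1}{1-\rho(z+\beta\bar p)}\Big\}+s_1^2(\beta-b)^2,$$
$$\Gamma:=\langle u_1^\perp,m_1\rangle-\frac{\Delta_1\,h^*(u_1^\perp)}{1-\rho(z)}-bs_1^2 .$$

**Theorem 1.** *Suppose Assumptions 1 and 3 hold and $\alpha\in(0,1)$. Take any global solutions of (1).*

1. *Every finite limit point $\beta^*$ of $\beta^{\rm FEO}$ minimizes $Q$. Along the corresponding subsequence, every FEO price tends to $\Psi(z+\beta^*\bar p)/\beta^*\in(0,\infty]$. The sequence $\beta^{\rm FEO}$ is bounded if $s_1>0$ or $\Delta_1\ne(1-\rho(\infty))h(m_1)$.*
2. *If $\Gamma>0$, every FEO price tends to infinity. If $\Gamma<0$, FEO prices are eventually bounded.*
3. *$\hat{\mathcal R}^{\rm EFO}(\alpha)/\hat{\mathcal R}(\hat\pi)\to1$.*

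A vanishing disparity costs EFO nothing in the limit. Under FEO it can move the whole price level, because the evidence about $\beta$ is as weak as the disparity is small. Specializing to a seller who has followed its own model gives our main result.

**Theorem 2 (pass-through threshold).** *Suppose Assumption 1 holds. Consider data sets that satisfy Assumption 2, have uniformly bounded prices, and obey*
$$\hat a=a_\varepsilon+\varepsilon f+o(\varepsilon),\qquad \hat\beta\to b>0,\qquad\|p-\hat\pi\|=o(\varepsilon),$$
*where $f\in\mathcal L$, $h(f)>0$, and the scalars $a_\varepsilon$ tend to $a_0$ with $F(a_0)>0$. Let $z:=a_0-\Psi(a_0)$ and*
$$\alpha^*:=1-\chi(f)\big(1-\rho(z)\big).$$
*Every FEO price tends to infinity if $\alpha^*<\alpha<1$, and FEO prices are eventually bounded if $0<\alpha<\alpha^*$. For the mean gap,*
$$\alpha^*=\rho(z).$$

Here $F(z)$ is the status quo sales rate, so $\rho(z)$ is the pass-through of a model that predicts those sales at a zero markup. For the mean gap, the threshold does not depend on the features, the group sizes or the price sensitivity. It equals $1/2$ for linear demand and $\theta/(1+\theta)$ for power demand. For strongly concave demand, with $\theta$ near zero, it is therefore arbitrarily small.

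## 4. Extensions

We now examine logistic demand below the threshold, large disparities, demand fairness, and a remedy.

### 4.1. Logistic Demand

Let $\omega:=e^z$ be the odds of a purchase.

**Proposition 3.** *Suppose demand is logistic, $h$ is the mean gap, and $\alpha\in(0,1)$.*

1. *In the setting of Theorem 2, $\alpha^*=1/(1+\mathbf W_0(\omega/e))$. For $\alpha<\alpha^*$, the ratio of each FEO price to the status quo price tends to*
$$t(\alpha)=\frac{1-\alpha}{1-\alpha-\alpha V}>1,$$
*where $V\in(0,\omega)$ is the unique solution of $(1-\alpha)\log(\omega/V)=\alpha V(1+V)$.*
2. *Suppose instead that Assumption 3 holds with $\gamma(m_1)=0$, and that $\bar p$ is the limiting status quo price. Then every limit point of this ratio is below 1.*

Part 2 establishes, in this limit, the consumer benefit that Elmachtoub et al. (2026) observe numerically for logistic demand. Part 1 shows that the same method harms every customer when the history is the status quo. Table 1 evaluates its formula. Halving an arbitrarily small gap nearly doubles all markups.

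**Table 1.** Limiting FEO outcomes in Proposition 3(1) for $\omega=1$, evaluated under the unconstrained fit. Here $\alpha^*\approx0.782$.

| $\alpha$ | 0 | 0.2 | 0.4 | 0.5 | 0.6 | 0.7 | 0.8 |
|---|---|---|---|---|---|---|---|
| Markup ratio | 1 | 1.22 | 1.59 | 1.94 | 2.65 | 4.97 | $\infty$ |
| Purchase probability (%) | 50 | 39 | 23 | 13 | 3.6 | 0.04 | 0 |
| Profit (% of status quo) | 100 | 95 | 74 | 51 | 19 | 0.4 | 0 |

### 4.2. Large Disparities

When each group has its own intercept, collapse can be certified for every link without taking a limit. Let $\bar d_x$ be the mean sales of type $x$, and let $\bar d:=\sum_xw_x\bar d_x$.

**Proposition 4.** *Suppose Assumptions 1 and 2 hold, $\mathcal L=\mathbb R^{\mathcal X}$, and $h(\pi)=\max\pi-\min\pi$. Suppose $\min_x\bar d_x>0$, and define $\underline z$ by $F(\underline z)=\min_x\bar d_x$. If*
$$\langle p,d-\bar d\rangle>\frac{\Delta}{2(1-\rho(\underline z))}\sum_xw_x|\bar d_x-\bar d|,$$
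*then FEO collapses to the model that predicts $\bar d$ for every group at every price.*

With two groups and sales recorded exactly at the status quo prices, the inequality reads $\alpha>\rho(\underline z)$.

### 4.3. Demand Fairness

Suppose now that the mean gap in fitted sales, $|\gamma(\hat a-\hat\beta\pi)|$, must shrink by the fraction $\alpha$. We do not normalize sales by market size.

**Corollary 3.** *For linear demand under Assumption 2, formulas (3) and (4) hold for this criterion with $\Delta=(1+\alpha)G$. Along the data sets of Corollary 2, $\pi^{\rm FEO}\to(1+\alpha)\pi^\circ$.*

Fitted sales of every type then fall to $1-\alpha$ times their status quo value. FEO narrows the gap in access by reducing everyone's access in proportion.

### 4.4. Holding the Price Coefficient Fixed

These failures arise because the constraint is allowed to move $\beta$. Suppose we add the restriction $\beta=\hat\beta$ to (1). For linear demand, the problem becomes minimizing $\|a-\hat a\|^2$ subject to $h(a)\le2\hat\beta\Delta$. This projects $\hat\pi$ onto the fair prices, so it reproduces EFO for every data set and every $h$. The price optimizer still needs no change.

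## 5. Conclusion

With a shared price coefficient, fair estimation changes the price level as well as the price gap, and the training data determine the direction. Group-neutral histories can make FEO favorable to consumers. Profit-maximizing histories make its prices diverge beyond a threshold set by pass-through. This holds exactly for linear demand, and for the other links of Assumption 1 in the limit of small disparities.

Two cases remain open. We have no exact threshold for nonlinear demand with large disparities, and we have not treated price coefficients that vary with features.

## Appendix A. Proofs

**Properties of $\Psi$.** Let $F(a)>0$. Wherever $tF(a-t)$ is positive, its logarithmic derivative is $1/t-1/M(a-t)$, which is strictly decreasing. The function is positive for small $t>0$. It either reaches zero at a finite $t$ and is nonpositive thereafter, or it decreases for $t>M(a)$. Its maximizer is therefore unique and solves $\Psi=M(a-\Psi)$.

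Differentiating gives $\Psi'=M'/(1+M')\in(0,1)$, with $M'$ evaluated at $a-\Psi(a)$. This argument increases with $a$, so $\Psi'$ is continuous and nondecreasing.

**Excess loss.** By first-order optimality, $d-F(\hat a-\hat\beta p)$ is orthogonal to $\mathcal L$ and to $p$. Write $r:=p-m$ and $\hat z:=\hat a-\hat\beta p=u-\hat\beta r$. For a model $(a,\beta)$, the change in the index is
$$\delta:=(a-u-\beta m)-(\beta-\hat\beta)r.$$
Then
$$E(a,\beta):=\ell(a,\beta)-\ell(\hat a,\hat\beta)=\sum_i\frac{w_{x_i}}{n_{x_i}}\int_0^{\delta_i}\big[F(\hat z_i+t)-F(\hat z_i)\big]\,dt. \tag{5}$$
Each integral is nonnegative. Since $r\perp\mathcal L$,
$$\|\delta\|^2=\|a-u-\beta m\|^2+s^2(\beta-\hat\beta)^2. \tag{6}$$

**Lemma 1.** *Let $u,m\in\mathcal L$, $s\ge0$ and $b>0$. Suppose $0\le k(\beta)\le K\beta$ for $\beta\ge0$, and $k(\beta)/\beta\to K$ as $\beta\downarrow0$. Define*
$$q(\beta):=\min\{\|u+\beta m-y\|^2:y\in\mathcal L,\ h(y)\le k(\beta)\}+s^2(\beta-b)^2$$
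*and $g:=\langle u^\perp,m\rangle-Kh^*(u^\perp)-bs^2$. Then $q(\beta)\ge q(0)+2\beta g$ for all $\beta\ge0$, and $q(\beta)\le q(0)+2\beta g+o(\beta)$ as $\beta\downarrow0$.*

*Proof.* We have $q(0)=\|u^\perp\|^2+s^2b^2$. For feasible $y$,
$$\|u+\beta m-y\|^2\ge2\langle u^\perp,u+\beta m-y\rangle-\|u^\perp\|^2\ge\|u^\perp\|^2+2\beta\langle u^\perp,m\rangle-2K\beta h^*(u^\perp).$$
Adding $s^2(\beta-b)^2\ge s^2b^2-2\beta bs^2$ gives the lower bound. For the upper bound, let $y^*$ attain $h^*(u^\perp)$, take $y=u^{\mathcal N}+k(\beta)y^*$, and expand the square. ∎

**Proof of Proposition 1.** For linear demand $2E=\|\delta\|^2$, which is strictly convex in $(a,\beta)$ by (6). The constraint $h(a)\le2\beta\Delta$ is convex, so the solution is unique. Minimizing $2E$ over $a$ gives the function $q$ of Lemma 1, with $k(\beta)=2\Delta\beta$ and $b=\hat\beta$. By the lemma, zero minimizes $q$ if and only if $g\ge0$, which is (2). ∎

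**Proof of Proposition 2.** Put $J:=2\Delta-H$ and $U:=\gamma(u)=\hat\beta(2G-H)$. First relax the constraint to $\gamma(a)\le2\beta\Delta$. The minimizer of $E$ over $\beta\ge0$ is $(\hat a,\hat\beta)$, which violates this constraint. By convexity, the relaxed solution has $\gamma(a)=2\beta\Delta\ge0$. It therefore solves (1).

For fixed $\beta$, the best $a$ on this hyperplane is
$$a=u+\beta m+(\beta J-U)\frac{\sigma}{\|\sigma\|^2}=u^{\mathcal N}+\beta\Big(m+J\frac{\sigma}{\|\sigma\|^2}\Big). \tag{7}$$
It gives $2E=(\beta J-U)^2/\|\sigma\|^2+s^2(\beta-\hat\beta)^2$. Minimizing over $\beta\ge0$ yields (3). Before the positive part is taken, (3) exceeds $\hat\beta$ by
$$\frac{2\hat\beta J(G-\Delta)}{\|\sigma\|^2s^2+J^2},$$
which has the sign of $J$.

Since $\hat{\mathcal R}(\pi)=\hat\beta(\|\hat\pi\|^2-\|\pi-\hat\pi\|^2)$, EFO projects $\hat\pi$ onto the fair prices. Using $\hat\pi=m/2+u/(2\hat\beta)$,
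$$\pi^{\rm EFO}=\hat\pi-(G-\Delta)\frac\sigma{\|\sigma\|^2}=\frac{u^{\mathcal N}}{2\hat\beta}+\frac12\Big(m+J\frac\sigma{\|\sigma\|^2}\Big).$$
Subtracting this from $a/(2\beta)$, with $a$ as in (7), gives (4). ∎

**Proof of Corollary 1.** Let $e:=m-\hat\pi$, so that $u=\hat\beta(\hat\pi-e)$. The residuals are orthogonal to $p$, so
$$P=\langle p,\hat a-\hat\beta p\rangle=\hat\beta\big(\|\hat\pi\|^2-\|e\|^2-s^2\big).$$

In part 1, the hypothesis says $\|e\|^2+s^2\le\|\hat\pi^\perp\|^2$. Hence $\langle u^\perp,m\rangle=\hat\beta(\|\hat\pi^\perp\|^2-\|e^\perp\|^2)\ge\hat\beta s^2$. This is (2) with $\Delta=0$.

In part 2, put $A:=(2\alpha-1)G\le G$ and $T:=G-H=-\gamma(e)$. The hypothesis says $\|\sigma\|^2(\|e\|^2+s^2)\le A^2$. By Cauchy–Schwarz, $T^2+\|\sigma\|^2s^2\le A^2$, so $T\le A$. The bracket in (3) equals
$$\|\sigma\|^2s^2+(T-A)(T+G)\le A^2-T^2+(T-A)(T+G)=(T-A)(G-A)\le0.\qquad∎$$

**Proof of Corollary 2.** We have $m\to\pi^\circ$, $s\to0$ and $u/\hat\beta\to\pi^\circ$. The left side of (2) minus the right side, divided by $\hat\beta$, tends to
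$$\|\pi^{\circ\perp}\|^2\Big(1-\frac{2(1-\alpha)}{\chi(\pi^\circ)}\Big).$$
This proves part 1.

For part 2, $H-G\to0$ and $J$ has a positive limit. By (3), $\beta^{\rm FEO}-\hat\beta G/J\to0$, so $\beta^{\rm FEO}J-U\to0$. Now (7) gives
$$\pi^{\rm FEO}=\frac m2+\frac{u}{2\beta^{\rm FEO}}+o(1)=\frac{G+J}{2G}\,\pi^\circ+o(1)=\frac\Delta G\,\pi^\circ+o(1).\qquad∎$$

**Proof of Theorem 1.** We rescale the loss and the constraint, as in the local analysis of constrained estimators (Geyer 1994), except that $\beta$ is not localized. Write $k(\beta):=\beta\Delta_1/\Psi'(z+\beta\bar p)$. Lemma 1 applies to $Q$ with $K=\Delta_1/\Psi'(z)$ and $g=\Gamma$, because $\Psi'$ is nondecreasing.

*Step 1: expansions.* Parametrize models by $(y,\beta)$, where $a=z_\varepsilon+\beta\bar p_\varepsilon+\varepsilon y$ and $y\in\mathcal L$. We claim that, uniformly on bounded sets with $\beta\ge0$,
$$\frac{2E}{F'(z)\varepsilon^2}\to\|y-u_1-\beta m_1\|^2+s_1^2(\beta-b)^2,\qquad \frac{h(\Psi(a))}\varepsilon\to\Psi'(z+\beta\bar p)\,h(y). \tag{8}$$

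The second limit follows from the mean value theorem, because $h$ is continuous and unchanged by adding constants.

For the first, fix a small $\tau>0$. Records with $|r_i|>\tau$ have weight $o(\varepsilon^2)$ and bounded terms, so they contribute $o(\varepsilon^2)$ to both $E$ and $\|\delta\|^2$. On the other records, the integral in (5) equals $F'(\xi_i)\delta_i^2/2$ with $|\xi_i-z|\le C\tau+o(1)$. By (6), $\|\delta\|^2/\varepsilon^2$ tends to the claimed limit. Letting $\tau\to0$ proves (8).

*Step 2: upper bound.* Fix $\beta>0$ and $y$ with $h(y)<k(\beta)$. By (8), this model is feasible for small $\varepsilon$. Since $k(\beta)>0$, such $y$ are dense in $\{h\le k(\beta)\}$. Also $\inf_{\beta>0}Q\le Q(0)$ by Lemma 1. Hence the FEO solutions satisfy
$$\limsup\ \frac{2E}{F'(z)\varepsilon^2}\le\inf_{\beta\ge0}Q(\beta). \tag{9}$$

*Step 3: control of $y$.* From now on, $(y,\beta)$ denotes the FEO solution. Fix a type $x$. By Markov's inequality, at least half of its records have $|r_i|\le s\sqrt{2/w_x}$. These have total weight at least $w_x/2$. By (9), the integral in (5) is therefore $O(\varepsilon^2)$ for one of them.

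For that record, $\hat z_i\to z$. Since $F$ is nondecreasing and $F'(z)>0$, the integral is at least $c\min(\delta_i^2,1)$ for a constant $c>0$. Thus $\delta_i=O(\varepsilon)$, and
$$|a(x)-u(x)-\beta m(x)|\le O(\varepsilon)+|\beta-\hat\beta|\,s\sqrt{2/w_x}.$$
Dividing by $\varepsilon$ gives, for a constant $C$,
$$\|y-\beta m_1\|_\infty\le C+\beta\,\big(Cs_1+o(1)\big). \tag{10}$$

*Step 4: limit points.* Suppose $\beta\to\beta^*<\infty$ along a subsequence. By (10), $y$ is bounded, so $a\to z+\beta^*\bar p$. This gives the stated limit of the prices, since $\Psi(z)>0$. Along a further subsequence, $y\to y^*$. Feasibility and (8) give $h(y^*)\le k(\beta^*)$. Then (8) and (9) give $Q(\beta^*)\le\inf Q$.

*Step 5: boundedness.* Suppose $s_1>0$. The rescaled loss is convex in $(y,\beta)$ and vanishes at a point that tends to $(u_1+bm_1,b)$. By (8), it eventually exceeds $\inf Q+1$ on the part of a large fixed sphere around that limit where $\beta\ge0$. By convexity it also does so outside the sphere. So (9) keeps $\beta$ bounded.

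Suppose instead that $s_1=0$ and $\beta\to\infty$ along a subsequence. By (10), $y/\beta\to m_1$. Hence $a/\beta\to\bar p>0$, and every coordinate of $a$ tends to infinity. The mean value theorem gives
$$\frac{h(\Psi(a))}{\beta\varepsilon}\to\Psi'(\infty)\,h(m_1).$$
The constraint in (1) binds. Otherwise the solution would be a local, hence global, minimizer of $\ell$, whereas $(\hat a,\hat\beta)$ is infeasible. Therefore $\Delta_1=\Psi'(\infty)h(m_1)$. This completes part 1.

*Step 6: parts 2 and 3.* Let $\Gamma>0$. Since $\langle u_1^\perp,m_1\rangle\le h^*(u_1^\perp)h(m_1)$, we get
$$\Delta_1<\Psi'(z)h(m_1)\le\Psi'(\infty)h(m_1).$$
So $\beta$ is bounded. By Lemma 1, zero is the only minimizer of $Q$. Hence $\beta\to0$ and all prices diverge.

Let $\Gamma<0$. By Lemma 1, zero does not minimize $Q$, so $\liminf\beta>0$. By (10), $z-o(1)\le a\le C'(1+\beta)$. Since $0<\Psi'<1$, the prices $\Psi(a)/\beta$ are eventually bounded.

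Finally, $\hat a\to z+b\bar p$. The constant price $\Psi(z+b\bar p)/b$ is feasible for EFO, and its estimated profit has the same positive limit as $\hat{\mathcal R}(\hat\pi)$. ∎

**Proof of Theorem 2.** We have
$$\hat\pi=\Psi(a_\varepsilon)/\hat\beta+\varepsilon\Psi'(a_0)f/b+o(\varepsilon).$$
The first two terms lie in $\mathcal L$, and $\|p-\hat\pi\|=o(\varepsilon)$. Hence Assumption 3 holds with
$$s_1=0,\quad\bar p=\Psi(a_0)/b,\quad m_1=\Psi'(a_0)f/b,\quad z=a_0-\Psi(a_0),\quad u_1=\rho(a_0)f.$$
Here $F(z)>0$ because the optimal profit is positive. Also $G_1=h(m_1)$. Substituting,
$$\Gamma=\frac{\rho(a_0)\Psi'(a_0)}b\,\|f^\perp\|^2\Big(1-\frac{1-\alpha}{\chi(f)(1-\rho(z))}\Big).$$
This has the sign of $\alpha-\alpha^*$, so Theorem 1(2) applies. ∎

**Proof of Proposition 3.** In both parts $\bar p$ is the optimal price level, so $b\bar p=M(z)=1+\omega$. Put $\kappa:=\beta/b$ and $V(\kappa):=\Psi(z+\beta\bar p)-1$. Then $\Psi'(z+\beta\bar p)=V/(1+V)$ and
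$$V+\log V=\log\omega+\kappa(1+\omega)-1. \tag{11}$$
Thus $V$ is increasing, with $V(0)=\mathbf W_0(\omega/e)$ and $V(1)=\omega$. Since $\log\kappa\le\kappa-1$, equation (11) also gives $V\ge\kappa\omega$.

The price ratio is $t=(1+V)/(\kappa(1+\omega))$. From (11),
$$1-\frac1t=\frac{\log(\omega/V)}{1+V},\qquad \frac{d}{d\kappa}\frac\kappa V=\frac{\log(\omega/V)}{V(1+V)}. \tag{12}$$
For the mean gap,
$$Q=\frac{\big(|\gamma(u_1)+\beta\gamma(m_1)|-k(\beta)\big)_+^2}{\|\sigma\|^2}+s_1^2(\beta-b)^2,\qquad k(\beta)=(1-\alpha)bG_1\Big(\kappa+\frac\kappa V\Big).$$
Label the groups so that $\gamma(u_1+bm_1)>0$. In both parts $\beta^{\rm FEO}$ is bounded, because $\rho(\infty)=0$ and $h(m_1)\in\{0,G_1\}$ differs from $\Delta_1$.

*Part 1.* The formula for $\alpha^*$ is $\rho(z)=1/(1+V(0))$. Here $s_1=0$, $\gamma(m_1)=G_1$ and $\gamma(u_1)=bG_1/\omega$. The term inside the positive part is $bG_1(1/\omega-\varphi(\kappa))$, where
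$$\varphi(\kappa):=(1-\alpha)\kappa/V-\alpha\kappa\le(1-\alpha)/\omega.$$
That term is positive, so minimizing $Q$ means maximizing $\varphi$. By (12),
$$\varphi'=(1-\alpha)\frac{\log(\omega/V)}{V(1+V)}-\alpha .$$
This is strictly decreasing on $[0,1]$ and negative for $\kappa\ge1$. At zero it equals $(1-\alpha)/V(0)-\alpha$, which is positive when $\alpha<\alpha^*$. The maximizer is then the unique root of $\varphi'$, and it lies in $(0,1)$. At that root, (12) gives $1-1/t=\alpha V/(1-\alpha)$. Theorem 1(1) yields the claim.

*Part 2.* Here $\gamma(u_1)=bG_1(1+1/\omega)$. The term inside the positive part is
$$bG_1\big[1+1/\omega-(1-\alpha)(\kappa+\kappa/V)\big].$$
It is positive at $\kappa=1$. It is larger for $\kappa<1$, because $\kappa/V\le1/\omega$. By (12), its derivative at $\kappa=1$ is negative. The term $s_1^2(\beta-b)^2$ has its minimum at $\kappa=1$, with zero derivative. So every minimizer of $Q$ has $\kappa>1$. Then $V>\omega$, and $t<1$ by (12). ∎

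**Proof of Proposition 4.** By first-order optimality, each $\bar d_x$ is an average of values of $F$. Hence $\underline z$ exists, as does $\bar z$ with $F(\bar z)=\bar d$. Let $(a,\beta)$ solve (1).

Whenever $a(x)<\underline z$, every prediction for type $x$ is at most $F(a(x))<\bar d_x$, so the loss strictly decreases in $a(x)$. Replacing $a$ by $\max(a,\underline z)$ does not increase the range of $\Psi(a)$. Optimality therefore forces $a\ge\underline z$. Since $\Psi'$ is nondecreasing, feasibility gives
$$\max a-\min a\le\frac{\beta\Delta}{1-\rho(\underline z)}.$$

By convexity of $\ell$,
$$\ell(a,\beta)-\ell(\bar z,0)\ge\beta\langle p,d-\bar d\rangle-\sum_xw_x(\bar d_x-\bar d)\,a(x).$$
The coefficients in the last sum add to zero, so the sum is at most $\frac12(\max a-\min a)\sum_xw_x|\bar d_x-\bar d|$. Under the hypothesis, the right side is therefore positive whenever $\beta>0$.

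Since $(\bar z,0)$ is feasible, we conclude that $\beta=0$. Then $a$ is constant, and the best constant is $\bar z$. ∎

**Proof of Corollary 3.** Since $\gamma(\hat a)=2\hat\beta G$, the criterion is $(1+\alpha)G\le\gamma(\pi)\le(3-\alpha)G$. Set $\Delta=(1+\alpha)G$ and relax the constraint to $\gamma(a)\ge2\beta\Delta$. As in the proof of Proposition 2, the relaxed constraint binds, so the upper bound also holds. The derivations of (7), (3) and (4) are then unchanged.

Along the data sets of Corollary 2, $J/G\to1+2\alpha>0$. The last display in the proof of that corollary gives $\pi^{\rm FEO}\to(1+\alpha)\pi^\circ$. ∎
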